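# Exact Distribution-Free Confidence Regions of Optimal Finite Sample Size for GARCH Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permuting the residuals of a GARCH model yields confidence regions with exact coverage under every innovation law. This is the ScoPe method of Csáji (2016), who left open whether such regions exclude false parameters. We show that ScoPe need not do so, and we replace its statistic by one that does so at the optimal rate. For a model with $d$ nonzero parameters and $n$ observations, with high probability every member of the new region reproduces the true volatilities, up to a common scale factor, with cumulative truncated squared error $O(d\log n)$. The constant is universal, and no stationarity, mixing, moment, density or identifiability condition is needed. For a class of laws that includes the Gaussian, Student and uniform ones, the same bound holds in squared Hellinger distance, the measure that limits a statistician who knows the law. The scale factor is unavoidable. When the relevant lags are unknown, the order $d\log n$ cannot be improved even for known Gaussian innovations. The construction also applies to any $N$ dynamical systems with additive noise, where not knowing the noise law raises the optimal size from order $\log N$ to order $\log N+\log n$.

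## 1 INTRODUCTION

Calm and turbulent periods alternate in many time series, and the GARCH recursion (Engle, 1982; Bollerslev, 1986) is the usual description of this behavior. Decisions based on a fitted model require *confidence regions*. These are commonly derived from the limit law of the *quasi-maximum likelihood* estimate. That limit is not Gaussian under heavy tails (Hall and Yao, 2003), and the theory changes again outside the stationary regime (Francq and Zakoïan, 2012). Adaptive and rank based procedures (Drost and Klaassen, 1997; Hallin and Werker, 2003) can be efficient for an unknown smooth density, but their accuracy guarantees are asymptotic.

*Finite sample* methods avoid limit laws by exploiting an invariance of the noise. Examples are Sign-Perturbed Sums (Csáji, Campi and Weyer, 2015) and data perturbation methods (Kolumbán, Vajk and Schoukens, 2015). For GARCH models, Csáji (2016) introduced *ScoPe*, which ranks the quasi-score among scores computed from permuted residuals, and proved that its coverage is *exact*. He expected distant parameters to be rejected, but examined this only by experiments. The question matters, since a region chosen by a coin toss also has exact coverage.

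Results on the *size* of such regions have concentrated on linear models. Consistency is known for ARX systems (Carè et al., 2024) and for residual permutation in linear regression (Szentpéteri and Csáji, 2024a). Non-asymptotic bounds are available for linear regression (Szentpéteri and Csáji, 2024b). For nonlinear regression, Szentpéteri, Kovács and Csáji (2026) address spurious components by refitting the model globally, and prove exact coverage but no size bound. Non-asymptotic estimation bounds for nonlinear time series (Čížek, Härdle and Spokoiny, 2009; Ziemann and Tu, 2022; Stamouli, Ziemann and Pappas, 2024) require tail conditions and do not give exact distribution-free regions.

Here, we keep the permutation scheme of ScoPe and change its statistic. The main result, Theorem 2, bounds the size of the whole region with one constant for stationary, critical and explosive models. Theorem 3 converts this into parameter errors, and Theorem 4 gives lower bounds. The main obstacle is that the weights in the statistic depend on past residuals. Under a permutation, the past reveals which residuals remain to be drawn. Lemma 2 shows that this information is worth only $O(\log n)$, simultaneously over all scales.

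The closest work on adapting to the noise law concerns independent data. Wang and Gao (2026) attain the Hellinger rate for a symmetric location parameter. They describe Hellinger distance by dyadic quantile gaps, and our Lemma 4 is a version of that description without symmetry. Compton and Schramm (2026) treat linear regression with i.i.d. sub-Gaussian covariates and mixtures of symmetric log-concave errors. Their best bound has $d\log^3 n$ in place of $d\log n$. Their estimator compares residuals between groups defined by a competing fit, as our statistic does. Bounded scores and square-root likelihood arguments come from the theory of robust Hellinger tests (see Baraud, Birgé and Sart, 2017). Exponential supermartingales for sampling without replacement were used by Waudby-Smith and Ramdas (2020).

## 2 GARCH MODELS

We observe $X_1,\dots,X_n$, $n\ge2$, generated by
$$X_t=\sigma_t\varepsilon_t,\qquad \sigma_t^2=\omega^*+\sum_{i=1}^p\alpha_i^*X_{t-i}^2+\sum_{j=1}^q\beta_j^*\sigma_{t-j}^2,\tag{1}$$
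where $\{\varepsilon_t\}$ is i.i.d. We do not require it to have a mean or a variance. For a candidate $\theta=(\omega,\alpha,\beta)$, let $\widehat\sigma_t^2(\theta)$ be the result of running the recursion with $\theta$ on the observations.

Fix a design constant $R\ge\max(n,100)$. The choice $R=\max(n,100)$ gives the rates in the abstract. We assume the following.

**(G1)** *The orders satisfy $p,q\le n$, and $\theta^*\in\Theta$. Each $\theta\in\Theta$ has $\omega>0$ and at most $d\le p+q+1$ nonzero entries, all in $[e^{-R},e^R]$.*

**(G2)** *The values $X_0^2,\dots,X_{1-p}^2$ are known numbers in $[0,e^R]$. The initial variances are either known numbers in $[0,e^R]$ or all equal to the intercept. Thus $\widehat\sigma_t(\theta^*)=\sigma_t$.*

Taking $d=p+q+1$ gives the ordinary GARCH$(p,q)$ class. Smaller $d$ allows a few active lags at unknown positions.

With $Y_t\triangleq\log X_t^2$, $\xi_t\triangleq\log\varepsilon_t^2$ and $\mu_t(\theta;Y)\triangleq\log\widehat\sigma_t^2(\theta)$, model (1) becomes
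$$Y_t=\mu_t(\theta^*;Y)+\xi_t.\tag{2}$$
We treat general systems of this form. The $\xi_t$ are i.i.d. copies of a variable $\xi$ with values in $[-\infty,\infty)$, and $\mu_t(\theta;y)$ is a known real measurable function of $y_1,\dots,y_{t-1}$. Two coordinates equal to $-\infty$ are at distance zero. The only structural assumption is the following.

**(A)** *There is a set $\Theta_0\subseteq\Theta$ with $N<\infty$ elements. Either $\Theta_0=\Theta$, or both of the following hold: each $\mu_t(\theta;\cdot)$ is $1$-Lipschitz in the maximum norm, and each $\theta\in\Theta$ has a representative $\theta^\circ\in\Theta_0$ with $|\mu_t(\theta;y)-\mu_t(\theta^\circ;y)|\le R^{-11}$ for all $t,y$.*

In the first case we put $\theta^\circ=\theta$. The *residuals* at $\theta$ are
$$e_t(\theta)\triangleq Y_t-\mu_t(\theta;Y)=\xi_t+\Delta_t(\theta),\qquad \Delta_t(\theta)\triangleq\mu_t(\theta^*;Y)-\mu_t(\theta;Y).$$

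**Lemma 1.** *Under (G1) and (G2), assumption (A) holds with $N\le R^{16d}$. If $\max_t\varepsilon_t^2\le e^R$, then $|\Delta_t(\theta)|\le R^3$ for all $t\le n$ and $\theta\in\Theta$.*

*Proof.* As a function of $y$, $\mu_t$ has the form $\log(c_0+\sum_sc_se^{y_s})$ with $c_0>0$ and $c_s\ge0$, so it is $1$-Lipschitz. As a function of $\theta$, $\widehat\sigma_t^2$ is a polynomial of degree at most $n+1$ with nonnegative coefficients. Changing the logarithm of each nonzero entry by at most $u$ therefore changes $\mu_t$ by at most $(n+1)u$, whatever the data.

Split $[-R,R]$ into at most $R^{14}$ cells of length at most $R^{-11}/(n+1)$. Take one representative for each pattern of zeros and cells that occurs in $\Theta$. Then $N\le(1+(2n+1)R^{14})^d\le R^{16d}$.

For the last claim, consider the maximum of $1$ and all $X_s^2,\sigma_s^2,\widehat\sigma_s^2(\theta)$ with $s\le t$. It is at most $e^R$ at $t=0$ and grows by a factor of at most $de^{2R}\le e^{3R}$ per step. The variances at times $t\ge1$ are at least $e^{-R}$. Hence $|\Delta_t|\le2R+3nR\le R^3$. $\Box$

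Let $h^2(\delta)$ be the squared Hellinger distance between the laws of $\xi$ and $\xi+\delta$. For a density $f$, it equals $1-\int\sqrt{f(x)f(x-\delta)}\,dx$. We measure the error of $\theta$ by
$$\mathcal Q_a(\theta)\triangleq\inf_{c\in\mathbb R}\sum_{t=1}^n\min\Big\{1,\frac{(\Delta_t(\theta)-c)^2}{a^2}\Big\},\qquad \mathcal H(\theta)\triangleq\inf_{c\in\mathbb R}\sum_{t=1}^nh^2(\Delta_t(\theta)-c).$$
In the GARCH case, $h(\Delta_t)$ is the Hellinger distance between the true and the predicted conditional laws of $X_t^2$, and also of $X_t$ if $\varepsilon_t$ is symmetric. The constant $c$ rescales all volatilities by one factor. Proposition 1 explains why it is needed.

## 3 SCORE PERMUTATION AND ITS LIMITS

For a parameter $\theta$ and a permutation $\pi$ of $\{1,\dots,n\}$, define an *alternative trajectory* by
$$\bar Y_t\triangleq\mu_t(\theta;\bar Y)+e_{\pi(t)}(\theta).\tag{3}$$
The identity $\pi_0$ gives $\bar Y=Y$. Let $T(\theta,\pi)$ be any statistic computed from $\theta$ and the permuted residuals. Fix integers $m>r>0$ and draw independent uniform permutations $\pi_1,\dots,\pi_{m-1}$. The region $\widehat\Theta_n(m,r)$ consists of those $\theta\in\Theta$ for which $T(\theta,\pi_0)$ is not among the $r$ largest of $T(\theta,\pi_0),\dots,T(\theta,\pi_{m-1})$. Ties are broken by an independent uniform ordering.

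**Theorem 1** (Csáji, 2016). $\;\mathbb P(\theta^*\in\widehat\Theta_n(m,r))=1-r/m$.

This does not depend on the choice of $T$. Given the unordered values of $\xi_1,\dots,\xi_n$, the $m$ residual sequences at $\theta^*$ are independent uniform arrangements of them. Hence the rank of $T(\theta^*,\pi_0)$ is uniform.

No choice of $T$ can determine the scale. This follows from the argument of Bahadur and Savage (1956).

**Proposition 1.** *Let the initial variances equal the intercept, and let $\varepsilon_t$ have mean zero and variance one. Suppose $\lambda>1$ and $\theta_\lambda\triangleq(\lambda\omega^*,\lambda\alpha^*,\beta^*)\in\Theta$. Any region with coverage at least $1-\gamma$, for all parameters and all such innovation laws, contains $\theta_\lambda$ with probability at least $1-\gamma$.*

*Proof.* Since $\widehat\sigma_t^2(\theta_\lambda)=\lambda\sigma_t^2$, the data follow the model $\theta_\lambda$ with innovations $\varepsilon_t/\sqrt\lambda$. Replace each innovation, with probability $u$, by a symmetric two-point variable chosen to restore unit variance. The law of the data changes by at most $nu$ in total variation. Apply the coverage guarantee and let $u\downarrow0$. $\Box$

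ScoPe takes $T=\|B(\theta,\pi)\|^2$, where $B$ is the Gaussian quasi-score evaluated on the alternative trajectory. For ARCH(1),
$$B(\theta,\pi)=\frac1n\sum_{t=1}^n\big(1-\widehat\varepsilon_{\pi(t)}^{\,2}\big)\frac{(1,\bar X_{t-1}^2)}{\omega+\alpha\bar X_{t-1}^2},\qquad \widehat\varepsilon_t\triangleq\frac{X_t}{\widehat\sigma_t(\theta)},\quad \bar X_t^2\triangleq e^{\bar Y_t}.$$
This statistic can also fail in directions other than the scale.

**Proposition 2.** *Consider ARCH(1) with $\theta^*=(1,0)$ and bounded innovations with $\mathbb E\varepsilon_t^2=1$ and $\varepsilon_t^2$ nonconstant. For all sufficiently small $\tau>0$ and all $m>r>0$, the ScoPe region contains $\theta=(1/2,\tau/2)$ with probability tending to one.*

*Proof.* Put $U\triangleq1/(1+\tau\varepsilon_1^2)$, $V\triangleq\varepsilon_1^2U$ and $u\triangleq\mathbb EU$. Then $U=1-\tau V$. By the law of large numbers,
$$-\tfrac12B(\theta,\pi_0)\to\mathbb E[(2U-1)(U,V)]=(2u-1)(u,\mathbb EV)-2\tau\operatorname{Var}(V)\,(-\tau,1).$$

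An alternative trajectory satisfies $\bar X_t^2=(1+\tau\bar X_{t-1}^2)Z_t$, where $Z_t\triangleq\widehat\varepsilon_{\pi(t)}^{\,2}/2$ is bounded. For small $\tau$ this recursion is a uniform contraction. So $\bar X_t^2$ is a continuous function of the last $k$ values of $Z$, up to an error geometrically small in $k$. For uniform $\pi$, any fixed number of the $Z_t$ are asymptotically i.i.d. with the law of $\varepsilon_2^2U$. Computing means and variances of the averages, and then letting $k\to\infty$, gives
$$-\tfrac12B(\theta,\pi_i)\to(2u-1)(1-\tau\mathbb E\bar V,\;\mathbb E\bar V)\qquad(i\ge1)$$
in probability. Here $\bar V\triangleq\bar X^2/(1+\tau\bar X^2)$, and $\bar X^2$ has the stationary law of the recursion with i.i.d. input.

We have $\mathbb E\bar X^2=u/(1-\tau u)=1+O(\tau^2)$ and $\mathbb E\bar X^4=\mathbb E\varepsilon_1^4+O(\tau)$. Thus $\mathbb E\bar V=\mathbb EV+O(\tau^2)$. Both limits are $(1,1)+O(\tau)$, and the first equals the second minus $(0,2\tau\operatorname{Var}(\varepsilon_1^2))+O(\tau^2)$. The reference statistic is therefore the smallest of the $m$ values with probability tending to one. $\Box$

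## 4 MULTISCALE PERMUTATION REGIONS

If $\theta$ is false, a better parameter $\theta'$ predicts when its residuals will be large. Our statistic searches for such a $\theta'$. It sorts the time points by the size of the predicted discrepancy and uses a different score for each size.

Let $L\triangleq\lfloor\log_2n\rfloor$ and $\eta\triangleq R^{-6}$. A *rule* $\rho=(g_i,\varphi_i)_{i=1}^L$ consists of

- *gates* $g_i:\mathbb R\to[0,1]$ with $\sum_ig_i\le1$, and
- *scores* $\varphi_i:[-\infty,\infty]\to[-\frac12,\frac12]$, all nondecreasing or all nonincreasing.

All these functions must be $(1/\eta)$-Lipschitz on $\mathbb R$. For sequences $w$ and $z$, define
$$S_\rho(w,z)\triangleq\sum_{t=1}^n\;\sum_{i:\,2^i\le n-t+1}g_i(w_t)\Big[\log(1+\varphi_i(z_t))-\bar\varphi_i-2^{-i}\Big],\tag{4}$$
where a bar over a function denotes its average over $z_1,\dots,z_n$. Given a finite dictionary $\mathcal D$ of rules, the statistic is
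$$T(\theta,\pi)\triangleq\max_{\theta'\in\Theta_0,\ \rho\in\mathcal D}S_\rho(w,z),\qquad z_t=e_{\pi(t)}(\theta),\quad w_t=\mu_t(\theta';\bar Y)-\mu_t(\theta;\bar Y).\tag{5}$$

We now specify $\mathcal D$. It depends only on $n$ and $R$. A *chain* is a list $(y_j,b_j)_{j=1}^J$, $1\le J\le L$, in which each $b_j\in[R^{-4},R]$ is an integer power of two and
$$b_{j+1}/b_j\in\{1,\tfrac12,\tfrac14\},\qquad y_j\in b_j\mathbb Z,\qquad |y_1|\le3R,\qquad|y_{j+1}-y_j|\le6b_j.$$
A chain is a coarse guess at the dyadic quantiles of one tail of $\xi$. Write $[x]_0^1\triangleq\min(1,\max(0,x))$, $v_0\triangleq0$ and $v_j(\delta)\triangleq\min(1,|\delta|/b_j)$. Set
$$\ell(\delta)\triangleq\sum_{j=1}^J2^{-j}v_j(\delta)^2,\qquad \psi_\delta(x)\triangleq\sum_{j=1}^J\big(v_j(\delta)-v_{j-1}(\delta)\big)\Big[\frac{x-y_j}{8b_j}\Big]_0^1.$$
The function $\ell$ is nondecreasing in $|\delta|$ and $2R^4$-Lipschitz, and its maximum lies in $[\frac12,1]$. The function $\psi_\delta$ is nondecreasing and $(R^4/8)$-Lipschitz, with values in $[0,1]$.

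For $22\le i\le L$, let $\delta_i$ be the smallest positive solution of $\ell(\delta)=2^{21-i}$, and put $\delta_{21}\triangleq\infty$. Let $\kappa(x)\triangleq[x/\eta]_0^1$. For a sign $s\in\{\pm1\}$ and a center $c\in\eta\mathbb Z\cap[-2R^3,2R^3]$, define
$$g_i(w)\triangleq\kappa\big(s(w-c)-\delta_i\big)-\kappa\big(s(w-c)-\delta_{i-1}\big),\qquad\varphi_i(x)\triangleq s\,2^{-11}\psi_{\delta_i}(x-c).\tag{6}$$
We form two kinds of rules, with all unused gates and scores equal to zero.

- The *forward rule* $k$, for $22\le k\le L+1$, uses the pairs (6) with $22\le i<k$.
- The *reverse rule* $k$, for $22\le k\le L$, uses only index $k$, with gate $1-\kappa(s(w-c))$ and score $-\varphi_k$.

Each rule also has a *mirror image*, obtained by negating the arguments of all its functions.

There are at most $R$, $R$ and $R^6$ choices for $J$, $b_1$ and $y_1$. Each further link has at most $3\cdot49<2^8$ choices. So there are at most $R^{16}$ chains, and at most $R^{27}$ rules in all. We let $\mathcal D$ be any nonempty set of at most $R^{30}$ rules that contains them.

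We call $\xi$ *bi-log-concave* if it has a density $f$ and distribution function $F$ such that, on $\{0<F<1\}$, the ratio $f/(1-F)$ is nondecreasing and $f/F$ is nonincreasing. Every log-concave density has this property (Dümbgen, Kolesnyk and Wilke, 2017). The main result is as follows.

**Theorem 2.** *There is a universal constant $C$ with the following property. Assume (A), use the statistic (5), and let $0<\gamma<1$ and $\mathcal B\triangleq C\log(mNR/\gamma)$. The region $\widehat\Theta_n(m,r)$ has coverage exactly $1-r/m$ for every law of $\xi$. With probability at least $1-\gamma$, every $\theta\in\widehat\Theta_n(m,r)$ with $\max_t|\Delta_t(\theta)|\le R^3$ satisfies:*

*(a) $\mathcal Q_a(\theta)\le\mathcal B$, whenever $a\ge1/R$ and some interval of length $a$ inside $[-R,R]$ contains $\xi$ with probability at least $1/4$;*

*(b) $\mathcal H(\theta)\le\mathcal B$, if $\xi$ is bi-log-concave and its lower and upper quartiles lie in $[-R,R]$ and are at least $1/R$ apart.*

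*In particular, for GARCH models satisfying (G1) and (G2), with probability at least $1-\gamma-n\,\mathbb P(\varepsilon_1^2>e^R)$, statements (a) and (b) hold for every member of the region, with*
$$\mathcal B\le17C\big(d\log R+\log(m/\gamma)\big).$$

### Proof of Theorem 2

Coverage is Theorem 1, and the GARCH statement follows from the general one by Lemma 1. Both losses are at most $n$, so we may assume $n\ge2^{22}$. We first show that all permuted statistics are small, and then that a small reference statistic forces a small loss. Three lemmas are needed.

**Lemma 2.** *Fix $z\in[-\infty,\infty)^n$ and a rule $\rho$. Let $\pi$ be uniform, let $Z_t\triangleq z_{\pi(t)}$, and let $W_t$ be any real function of $\pi(1),\dots,\pi(t-1)$. Then, for $x>0$,*
$$\mathbb P\big(S_\rho(W,Z)>1024\log n+258x\big)\le2e^{-x}.$$

*Proof.* Put $\chi_i\triangleq\sqrt{1+\varphi_i}-1$, so that $\varphi_i=2\chi_i+\chi_i^2$ and $|\chi_i|\le\frac12$. Let $A_lf$ be the average of $f$ over the last $l$ entries of $Z$. Define
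$$D_{l,i}\triangleq A_l\chi_i-\bar\chi_i-\tfrac12\big(\overline{\chi_i^2}+2^{-i}\big),\qquad D_l\triangleq\max\Big\{0,\max_{i:\,2^i\le l}D_{l,i}\Big\}.$$

Condition on $\pi(1),\dots,\pi(t-1)$ and let $l=n-t+1$. Then $D_l$ is determined, and $Z_t$ is uniform on the $l$ remaining entries. If $\Xi_{ti}$ is the bracket in (4), the inequality $1+u\le e^u$ shows that the conditional mean of $e^{\Xi_{ti}/2}$ is at most $e^{D_{l,i}}$. The gates are determined and sum to at most one. By convexity, the conditional mean of $\exp(\frac12\sum_{i:\,2^i\le l}g_i(W_t)\Xi_{ti})$ is at most $e^{D_l}$. Therefore
$$\mathbb E\exp\Big(\tfrac12S_\rho(W,Z)-\sum_lD_l\Big)\le1.\tag{7}$$
We claim that, with $a\triangleq1/128$,
$$\mathbb E\exp\Big(a\sum_lD_l\Big)\le n^4.\tag{8}$$
Markov's inequality applied to (7) and (8) then proves the lemma.

To prove (8), note that $D_1=0$. Let $I_k\triangleq\{l\le n:2^k\le l<2^{k+1}\}$ for $1\le k\le L$. Since $|I_k|\le l$ for $l\in I_k$, the sum of $D_l$ over $I_k$ is at most the average of $lD_l$ over $I_k$. By Jensen's inequality, it suffices to show $\mathbb E\exp(a\sum_kl_kD_{l_k})\le n^4$ for every fixed choice of $l_k\in I_k$.

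Bound the $k$th factor by $1+\sum_{i=1}^k\exp(al_kD_{l_k,i})$ and expand the product. A term is indexed by numbers $i_k\in\{0,\dots,k\}$, where $i_k=0$ selects the summand $1$. Put $\zeta_k\triangleq\chi_{i_k}-\bar\chi_{i_k}$ and $s_k^2\triangleq\overline{\chi_{i_k}^2}$, both zero if $i_k=0$. Then $|\zeta_k|\le1$ and $\overline{\zeta_k^2}\le s_k^2$. The term equals
$$\exp\Big(a\sum_{u=1}^nf_u(Z_{n+1-u})-\frac a2\sum_kl_ks_k^2-\frac a2\sum_{k:\,i_k\ge1}l_k2^{-i_k}\Big),\qquad f_u\triangleq\sum_{k:\,l_k\ge u}\zeta_k.\tag{9}$$

The coordinates of a uniformly permuted vector are negatively associated (Joag-Dev and Proschan, 1983). In particular, for nonnegative functions of distinct coordinates that are all monotone in the same direction, the mean of the product is at most the product of the means. Thus
$$\mathbb E\exp\Big(a\sum_uf_u(Z_{n+1-u})\Big)\le\prod_u\overline{e^{af_u}}.$$

For $u>l_L$ we have $f_u=0$. Otherwise $f_u=\sum_{k\ge j}\zeta_k$, where $j=j(u)$ is the first index with $l_j\ge u$. Telescoping and the Cauchy–Schwarz inequality give
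$$e^{a|f_u|}-1\le2a\sum_{k\ge j}e^{a(k-j)}|\zeta_k|,\qquad\big(e^{a|f_u|}-1\big)^2\le16a^2\sum_{k\ge j}(3/2)^{k-j}\zeta_k^2,$$
because $2e^{2a}/3\le3/4$. Since $\bar f_u=0$ and $e^y-1-y\le\frac12(e^{|y|}-1)^2$, we obtain
$$\log\overline{e^{af_u}}\le8a^2\sum_{k\ge j(u)}(3/2)^{k-j(u)}s_k^2.$$
At most $2^{j+1}$ values of $u$ have $j(u)=j$, and $\sum_{j\le k}2^{j+1}(3/2)^{k-j}\le8l_k$. Consequently
$$\sum_u\log\overline{e^{af_u}}\le64a^2\sum_kl_ks_k^2=\frac a2\sum_kl_ks_k^2.$$
This cancels the middle term of (9). Summing over $(i_k)$ leaves at most
$$\prod_{k=1}^L\Big(1+\sum_{i=1}^ke^{-2^{k-i}/256}\Big)\le10^L\le n^4.\qquad\Box$$

We say that a chain *fits* $\xi$ if, for all $j\le J$,
$$\mathbb P(\xi>y_j)\le2^{1-j},\qquad\mathbb P(y_j+b_j\le\xi\le y_j+7b_j)\ge2^{-j-1}.$$
Write $\Lambda(x)\triangleq x/(1+x)$.

**Lemma 3.** *Suppose a chain fits $\xi$. Let $\delta>0$, $s\in\{\pm1\}$ and $\varphi\triangleq s2^{-11}\psi_\delta$. Then*
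$$\mathbb E\Lambda(\varphi(\xi+s\delta))+\mathbb E\Lambda(-\varphi(\xi))\ge2^{-19}\ell(\delta).$$

*Proof.* Write $v_j=v_j(\delta)$. These numbers are nondecreasing in $j$, so $\psi_\delta(x)^2\le\sum_jv_j^2\,\mathbb I(x>y_j)$. Hence $\mathbb E\varphi(\xi)^2\le2^{-21}\ell(\delta)$.

If $x\in[y_j+b_j,y_j+7b_j]$, shifting $x$ by $s\delta$ changes $[(x-y_j)/(8b_j)]_0^1$ by at least $v_j/8$ in direction $s$. Thus
$$s\,\mathbb E[\psi_\delta(\xi+s\delta)-\psi_\delta(\xi)]\ge\sum_j2^{-j-4}(v_j-v_{j-1})v_j\ge\sum_j2^{-j-5}(v_j^2-v_{j-1}^2)\ge2^{-6}\ell(\delta).$$
We have $\varphi(\xi+s\delta)\ge\varphi(\xi)$ pointwise. For $|x|\le2^{-11}$, we also have $\Lambda'(x)\ge\frac12$ and $\Lambda(x)+\Lambda(-x)\ge-3x^2$. The left side of the claim is therefore at least $(2^{-18}-3\cdot2^{-21})\ell(\delta)\ge2^{-19}\ell(\delta)$. $\Box$

**Lemma 4.** *Under the condition in (a), some chain fits $\xi$ and has $\ell(\delta)\ge\frac12\min(1,\delta^2/a^2)$. Under the condition in (b), there are chains fitting $\xi$ and $-\xi$ whose functions $\ell^+$ and $\ell^-$ satisfy*
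$$h^2(\delta)\le8\ell^+(\delta)+8\ell^-(\delta)+2/n\qquad\text{for all }\delta.$$

*Proof.* To an interval $[x,x+a]$, associate the power of two $b\in(a/4,a/2]$ and the point $y\in b\mathbb Z\cap(x-2b,x-b]$. The interval then lies in $[y+b,y+7b]$. This proves the first claim, with $J=1$.

For the second claim, let $I(u)\triangleq f(x)$, where $\mathbb P(\xi>x)=u$. The function $I$ is positive, $I(u)/u$ is nonincreasing, and $I(u)/(1-u)$ is nondecreasing. Hence
$$I(u)/2\le I(u')\le2I(u)\qquad\text{for }u/2\le u'\le u\le1/2.\tag{10}$$
Define $x_j$ by $\mathbb P(\xi>x_j)=2^{-j}$, and put
$$a_j\triangleq x_{j+1}-x_j=\int_{2^{-j-1}}^{2^{-j}}\frac{du}{I(u)}.$$
By (10), $a_j/4\le a_{j+1}\le a_j$. Applying (10) to both $\xi$ and $-\xi$ shows that the distances from the median to the two quartiles differ by a factor of at most four. So $1/(5R)\le a_1\le2R$.

Associate $(y_j,b_j)$ with $[x_j,x_{j+1}]$ for $j\le L$. Then $b_{j+1}/b_j\in\{1,\frac12,\frac14\}$, $b_1\le R$ and $b_L\ge1/(5R^3)$. Also $|y_1|\le3R$ and $0<y_{j+1}-y_j<6b_j$. So this list is a chain. It fits $\xi$, because $y_j>x_j-a_j\ge x_{j-1}$ for $j\ge2$. The chain for $-\xi$ is built in the same way.

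Now let $\nu\triangleq f/\min(F,1-F)$ on $\{0<F<1\}$. By (10), $\nu\le2/a_j\le1/b_j$ on $[x_j,x_{j+1}]$, and likewise in the lower tail. For $x<y$, bi-log-concavity gives
$$\frac{1-F(y)}{1-F(x)}\le\frac{f(y)}{f(x)}\le\frac{F(y)}{F(x)}.$$
Thus $\log f$ changes by at most $\int_x^y\nu$ between $x$ and $y$. The same is true of $\log\min(F,1-F)$. It follows that $|(\log\nu)'|\le2\nu$ almost everywhere and that $1/\nu$ is $2$-Lipschitz.

Suppose $|\delta|\nu(x)\le1/4$. Then $\nu\le2\nu(x)$ within distance $|\delta|$ of $x$. This neighborhood lies inside $\{0<F<1\}$, since $\nu$ is not integrable at either endpoint. Hence $\sqrt{f(x\pm\delta)/f(x)}\ge1-|\delta|\nu(x)$. Splitting the Hellinger integral according to which density is larger, we get
$$h^2(\delta)=\frac12\sum_\pm\mathbb E\Big(1-\sqrt{f(\xi\pm\delta)/f(\xi)}\Big)_+^2\le\mathbb E\min\{1,16\delta^2\nu(\xi)^2\}.$$
Sum over the $2L$ quantile intervals. The probability outside them is $2^{-L}\le2/n$. $\Box$

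We now prove the theorem in four steps. Put $x\triangleq\log(3mN^2|\mathcal D|/\gamma)$ and $\tau\triangleq1024\log n+259x+2$.

*Step 1: the reference statistic is small throughout the region.* Replace $\theta$ by $\theta^\circ$ in (3) and (5). By (A), the residuals change by at most $R^{-11}$, the trajectory by at most $2nR^{-11}$, and $w_t$ by at most $5nR^{-11}$. The brackets in (4) are bounded by $2$ in absolute value and change by at most $3R^{-11}/\eta$. Hence, for every $\pi$,
$$|T(\theta,\pi)-T(\theta^\circ,\pi)|\le13n^3R^{-11}/\eta\le1.$$

Given the data, $w_t$ in (5) depends only on $\pi(1),\dots,\pi(t-1)$. Apply Lemma 2 to all $\theta,\theta'\in\Theta_0$, all rules, and $\pi_1,\dots,\pi_{m-1}$. With probability at least $1-2\gamma/3$, all these statistics are at most $1024\log n+258x$. A member $\theta$ of the region has $T(\theta,\pi_0)\le\max_{i\ge1}T(\theta,\pi_i)$. On this event it therefore satisfies $T(\theta^\circ,\pi_0)\le\tau-x$.

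*Step 2: conditional means.* Fix $\theta^\circ\in\Theta_0$ and a rule. Write $e_t=e_t(\theta^\circ)$ and $w_t=\mu_t((\theta^*)^\circ;Y)-\mu_t(\theta^\circ;Y)$. Let $P_{ti}$ be the conditional mean of $\Lambda(\varphi_i(e_t))$ given $\xi_1,\dots,\xi_{t-1}$.

Since $1/(1+u)=1-\Lambda(u)$, the conditional mean of $\exp\{P_{ti}-\log(1+\varphi_i(e_t))\}$ is $e^{P_{ti}}(1-P_{ti})\le1$. As in (7), convexity yields an exponential supermartingale. By Markov's inequality, replacing the logarithms in (4) by $P_{ti}$ raises the sum by more than $x$ with probability at most $e^{-x}$.

Take a union bound over $\Theta_0$ and $\mathcal D$, and combine it with Step 1. With probability at least $1-\gamma$, every member $\theta$ of the region satisfies
$$\sum_t\;\sum_{i:\,2^i\le n-t+1}g_i(w_t)\big[P_{ti}-\bar\varphi_i-2^{-i}\big]\le\tau\qquad\text{for all }\rho\in\mathcal D.\tag{11}$$
The rest of the argument is deterministic, so the rule may be chosen using the data.

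*Step 3: at each scale, the forward or the reverse rule gains.* Fix $\theta$ in the region with $\max_t|\Delta_t(\theta)|\le R^3$, and let $M$ be a median of $w_1,\dots,w_n$. Fix a chain that fits $\xi$ and a sign $s$. Choose the center $c$ so that $0\le s(c-M)<\eta$. For the scores (6), put
$$G_i(u)\triangleq\mathbb E\Lambda\big(s2^{-11}\psi_{\delta_i}(\xi+su)\big),\qquad G_i^-(u)\triangleq\mathbb E\Lambda\big(-s2^{-11}\psi_{\delta_i}(\xi+su)\big).$$
The first function is nondecreasing and the second is nonincreasing. Both change by at most $1/n$ when $u$ changes by $2\eta$. Evaluated at $u=s(\Delta_t(\theta^\circ)-c)$, they give $P_{ti}$ for the forward and the reverse rules, respectively. Lemma 3 yields
$$\big(G_i(\delta_i)-\bar\varphi_i\big)+\big(G_i^-(0)+\bar\varphi_i\big)\ge4\cdot2^{-i}.\tag{12}$$
Let $k$ be the smallest $i\in\{22,\dots,L\}$ with $G_i(\delta_i)-\bar\varphi_i<2\cdot2^{-i}$. If there is none, let $k=L+1$.

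Consider the forward rule $k$. If $g_i(w_t)>0$, then $s(w_t-c)>\delta_i$. Also $|w_t-\Delta_t(\theta^\circ)|\le\eta$. So the corresponding bracket in (11) is at least $2^{-i}-1/n$. The restriction $2^i\le n-t+1$ omits fewer than $2^i$ times for each $i$. Therefore
$$\sum_{t=1}^n\sum_{22\le i<k}g_i(w_t)2^{-i}\le\tau+1+L.\tag{13}$$

If $k\le L$, consider also the reverse rule $k$. Its gate vanishes unless $s(w_t-c)<\eta$, and it equals one for at least $n/2$ times. By (12), its bracket is at least $2^{-k}-1/n$ whenever the gate is positive. Hence $(n/2-2^k)2^{-k}\le\tau+1$, that is,
$$n2^{-k}\le2\tau+4.\tag{14}$$
This inequality also holds for $k=L+1$.

*Step 4: summing the scales.* Let $u_t\triangleq(s(w_t-c)-\eta)_+$. Let $j$ be the smallest index with $22\le j<k$ and $u_t\ge\delta_j$, and let $j=k$ if there is none. Either $j=22$ or $u_t<\delta_{j-1}$, so $\ell(u_t)\le2^{22-j}$. If $j<k$, the gates telescope to $\sum_{i=22}^jg_i(w_t)=1$. In all cases,
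$$\ell(u_t)\le2^{22}\Big(2^{-k}+\sum_{22\le i<k}g_i(w_t)2^{-i}\Big).$$
Moreover, $(s(\Delta_t(\theta)-M))_+\le u_t+3\eta$, and a change of $3\eta$ alters $\ell$ by at most $1/n$. Using (13) and (14) for both signs, we obtain
$$\sum_{t=1}^n\ell(\Delta_t(\theta)-M)\le2^{23}(3\tau+L+5)+2.\tag{15}$$

If the chain fits $-\xi$, apply the same argument to $-\xi$, $-\Delta_t$ and $-w_t$ with the mirror images of the rules. This gives (15) with the same $M$. Finally, $\tau$ and $L$ are at most universal multiples of $\log(mNR/\gamma)$. Both (a) and (b) now follow from Lemma 4. $\Box$

We add some remarks on the theorem.

(i) The GARCH bound is *uniform in the parameter*. It covers vanishing coefficients, redundant orders, and parameters that approach the stationarity boundary as $n$ grows. For unit variance innovations, $n\,\mathbb P(\varepsilon_1^2>e^R)\le ne^{-n}$.

(ii) Part (a) allows *discrete, singular, skewed and heavy-tailed* laws. Any fixed law with $\mathbb P(\varepsilon_1=0)<3/4$ satisfies its condition for some $a$ once $R$ is large.

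(iii) Part (b) covers Gaussian, logistic, generalized error and uniform innovations, and Student innovations with any degrees of freedom. In each case $\log\varepsilon_1^2$ has a log-concave density. For any other law of $\xi$ with finite Fisher information $\mathcal I$, we have $h^2(\delta)\le\mathcal I\delta^2/8$. Part (a) then gives $\mathcal H\le\max(1,\mathcal Ia^2/8)\,\mathcal B$.

(iv) For finite $\Theta$, assumption (A) places *no restriction on the feedback* in (2). It also holds for linear regression with $d$ coefficients, fixed regressors and norms bounded by $R$, where $\log N=O(d\log R)$.

(v) The result concerns *statistical possibility*. Testing one GARCH parameter takes $mR^{O(d)}$ operations, and the constants are large: the listed rules become active only for $n\ge2^{22}$. Rules suited to smaller samples may be added to $\mathcal D$ without affecting the theorem. Unlike ScoPe, the region need not contain the quasi-maximum likelihood estimate.

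## 5 ACCURACY OF THE PARAMETERS

For an identifiable model, Theorem 2 also controls the parameters. The proof is the same in the stationary, critical and explosive cases. It uses a blockwise excitation argument in the spirit of Simchowitz et al. (2018). Write $\alpha^*(z)\triangleq\sum_i\alpha_i^*z^i$ and $\beta^*(z)\triangleq\sum_j\beta_j^*z^j$.

**Theorem 3.** *Assume (G1) and (G2), with fixed $p,q\ge1$, fixed $m,r$, $d=p+q+1$ and $R=\max(n,100)$. Let $\theta^*$ be fixed with positive entries, and suppose $\alpha^*(z)$ and $1-\beta^*(z)$ have no common zero. Suppose $\varepsilon_1^2$ is nonconstant, $\mathbb P(\varepsilon_1=0)<3/4$ and $n\,\mathbb P(\varepsilon_1^2>e^n)\to0$. Put $\varrho_n\triangleq\sqrt{\log n/n}$.*

*There is a constant $K$ such that, with probability tending to one, every $\theta\in\widehat\Theta_n(m,r)$ has a factor $\lambda>0$ with*
$$\|\lambda\alpha-\alpha^*\|+\|\beta-\beta^*\|\le K\varrho_n,$$
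*and with $|\lambda\omega-\omega^*|\le K\varrho_n\sigma_t^2$ for at least $n/K$ values of $t$. If $\xi$ is bi-log-concave, the same holds for any positive $\varrho_n\to0$ such that $\inf_{|\delta|\ge\varrho_n}h^2(\delta)\ge K\log n/n$.*

If $\sigma_t^2$ is bounded in probability, it follows that $\lambda\omega-\omega^*=O_P(\varrho_n)$ uniformly over the region. For uniform innovations, $h^2(\delta)=1-e^{-|\delta|/4}$. The same region then shrinks at rate $\log n/n$ without being told the law.

*Proof.* Let $\phi_t\triangleq(1,X_{t-1}^2,\dots,X_{t-p}^2,\sigma_{t-1}^2,\dots,\sigma_{t-q}^2)$, so that $\sigma_t^2=\langle\theta^*,\phi_t\rangle$. Put $H\triangleq d(p+q+1)$. Let $V_t$ be the matrix with rows $\phi_u$, $t\le u<t+H$, after dividing every column except the first by $\sigma_t^2$.

The state $\phi_t/\sigma_t^2$ lies in the compact simplex $\{\zeta\ge0:\langle\theta^*,\zeta\rangle=1\}$. The matrix $V_t$ and the ratios $\sigma_u^2/\sigma_t^2$ are continuous functions of this state and of the subsequent innovations. These functions extend to the whole simplex, and the ratios stay positive because $\beta_1^*>0$.

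We claim that, from every state, $V_t$ has rank $d$ with positive probability. Condition on the innovations before some time $u$. Suppose that a vector $(a_0,a,b)\in\mathbb R^{1+p+q}$ is almost surely orthogonal to the row of time $u+p+q$. The inner product is an affine function of $X_u^2,\dots,X_{u+p+q-1}^2$, each divided by $\sigma_t^2$. Each of these variables is nondegenerate given its past, so all their coefficients vanish.

These coefficients are the Taylor coefficients of orders $1,\dots,p+q$ of
$$a(z)+b(z)\alpha^*(z)/(1-\beta^*(z)),$$
where $a(z)\triangleq\sum_{i=1}^pa_iz^i$ and $b(z)\triangleq\sum_{j=1}^qb_jz^j$. The polynomial $a(1-\beta^*)+b\alpha^*$ has degree at most $p+q$, so it is zero. By coprimality, $1-\beta^*(z)$ divides $b(z)/z$, which has smaller degree. Hence $b=0$, $a=0$ and finally $a_0=0$. So, while the rank is deficient, it increases within $p+q$ steps with positive conditional probability. This proves the claim.

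Call $t$ *good* if the smallest singular value of $V_t$ exceeds $c_0$ and $\sigma_u^2/\sigma_t^2<1/c_0$ for $t\le u<t+H$. By Fatou's lemma, the states from which this has probability greater than $c_0$ form an open set. As $c_0\downarrow0$, these sets increase and cover the simplex. By compactness, one $c_0>0$ works for all states.

Divide the sample into disjoint windows $[t-q,t+H)$. By Azuma's inequality, with probability tending to one, a fraction at least $c_0/2$ of them have good $t$. Apply Theorem 2 with $\gamma=1/n$. For each $\theta$ in the region there is a $c$ such that $|\Delta_u(\theta)-c|\le\varrho$ throughout all but a fraction $c_0/4$ of the windows. Here $\varrho$ is a large constant multiple of $\sqrt{\log n/n}$ by part (a), or $\varrho=\varrho_n$ by part (b) when $K$ is large.

Take a window with both properties. Put $\lambda\triangleq e^c$ and $\tilde\theta\triangleq(\lambda\omega,\lambda\alpha,\beta)$. In this window, $\lambda\widehat\sigma_u^2(\theta)/\sigma_u^2\in[e^{-\varrho},e^\varrho]$. All terms of the variance recursion are nonnegative, so $\langle\tilde\theta,\phi_u\rangle/\sigma_u^2\in[e^{-2\varrho},e^{2\varrho}]$ for $t\le u<t+H$. For large $n$, it follows that
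$$\Big\|V_t\Big(\frac{\lambda\omega-\omega^*}{\sigma_t^2},\ \lambda\alpha-\alpha^*,\ \beta-\beta^*\Big)\Big\|\le\frac{3\varrho\sqrt H}{c_0}.$$
The singular value bound gives both conclusions. $\Box$

## 6 LOWER BOUNDS

We now compare Theorem 2 with arbitrary, possibly randomized, confidence regions $\mathcal C$.

**Theorem 4.** *There are universal constants $c_1>0$ and $n_0$ such that the following hold.*

*(i) In model (2), let $\xi$ have a known density. If a region $\mathcal C$ based on $Y$ has coverage at least $1-\gamma$ at $\theta$, then under any $\theta^*$ and for any $0<u<1$,*
$$\mathbb P\Big(\theta\notin\mathcal C,\ \sum_th^2(\Delta_t(\theta))\le u\Big)\le\gamma+\sqrt{2u}.$$

*(ii) Let $n\ge n_0$ and $2\le d\le n^{1/10}$. Consider the full class (G1) with $R=p=n$, $q=0$, initial squares equal to one, and known standard Gaussian innovations. For every region with coverage at least $0.9$ on this class, there is a $\theta^*$ under which, with probability at least $3/4$, the region contains a $\theta$ with $\mathcal H(\theta)\ge c_1d\log n$.*

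*(iii) Let $n\ge n_0$. There is a model (2) with $\Theta=\{0,1\}$ and the following property. Under $\theta^*=1$ and $\xi\sim\mathcal N(0,1)$, every region with coverage at least $0.9$ for all noise laws contains, with probability at least $3/4$, a $\theta$ with $\mathcal H(\theta)\ge c_1\log n$.*

By (i), even knowing the noise law does not allow one to reject parameters whose Hellinger sum is a small constant. Theorem 2(b) comes within a factor of order $d\log n$ of this threshold, up to scale, at *every* GARCH parameter. By (ii), this factor is necessary over the class (G1).

Part (iii) identifies the price of an unknown noise law. With $N$ systems and a known law, keep those whose likelihood is at least $\gamma$ times the average likelihood. This region has coverage at least $1-\gamma$. Markov's inequality for square-root likelihood ratios bounds the Hellinger sums of its members by $\frac32\log(N/\gamma)$, with probability at least $1-\gamma$. Thus the additional $\log n$ in Theorem 2 is absent for a known law and unavoidable for an unknown one.

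*Proof of (i).* This is the usual Hellinger process argument (cf. Jacod and Shiryaev, 2003). Let $\mathbb Q$ generate $Y_t$ according to $\theta$ if $\sum_{s\le t}h^2(\Delta_s(\theta))\le u$, and according to $\theta^*$ otherwise. The sum is determined before $Y_t$ is drawn.

Backward induction, using $(1-a)(1-b)\ge1-a-b$, shows that the Hellinger affinity of $\mathbb P$ and $\mathbb Q$ is at least $1-u$. Their total variation distance is therefore at most $\sqrt{2u}$. On the event in question, $\mathbb Q$ agrees with the law under $\theta$, so it gives this event probability at most $\gamma$.

*Proof of (ii).* Put $k\triangleq d-1$, $M\triangleq\lfloor n^{1/4}\rfloor$ and $a^2\triangleq\log n/(400n)$. For $v\in\{1,\dots,M\}^k$, let $\theta_v$ have intercept $1-ka$ and coefficient $a$ at the lags $(l-1)M+v_l$, $1\le l\le k$.

A Hamming ball of radius below $k/2$ has at most $2^kM^{k/2}$ points. Greedy selection thus gives a set $\mathcal V$ with pairwise distances at least $k/2$ and, for large $n$, $\log|\mathcal V|\ge k\log n/10$.

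Let $\zeta_t\triangleq\varepsilon_t^2-1$. Under $\theta_v$,
$$\sigma_t^2-1=a\sum_j(\sigma_{t-j}^2-1)+a\sum_j\sigma_{t-j}^2\zeta_{t-j},$$
where the sums run over the active lags $j<t$. The terms of the last sum are orthogonal. Hence $A\triangleq\max_t\|\sigma_t^2-1\|_{L^2}$ satisfies $A\le kaA+a\sqrt{2k}(1+A)$, and $A\le2a\sqrt k$ for large $n$.

Since $\sigma_t^2\ge1/2$, the Kullback–Leibler divergence of the law of the data from the i.i.d. standard Gaussian law is
$$\tfrac12\sum_t\mathbb E(\sigma_t^2-1-\log\sigma_t^2)\le nA^2/2\le k\log n/200.$$
By Fano's inequality, any decoder identifies a uniform $v\in\mathcal V$ with probability at most $(k\log n/200+\log2)/\log|\mathcal V|\le0.1$. Consider the decoder that outputs $v$ when $\theta_v$ is the only member of this family in $\mathcal C$. It follows that, under some $\theta_v$, the region contains another member $\theta_{v'}$ with probability at least $0.8$.

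It remains to bound $\mathcal H(\theta_{v'})$ from below. With probability tending to one, $\max_t\varepsilon_t^2\le3\log n$ and, for all distinct $i,j\le kM$,
$$\Big|\sum_t\zeta_{t-i}\Big|\le n^{0.88},\qquad\Big|\sum_t\zeta_{t-i}\zeta_{t-j}\Big|\le n^{0.88},\qquad\sum_t\zeta_{t-i}^2\ge1.5n,$$
where the sums run over $kM<t\le n$. The displayed bounds follow from Chebyshev's inequality, as there are $O(n^{0.7})$ sums, each of variance $O(n)$.

On this event, induction gives $\widehat\sigma_t^2(\theta_{v'})=1+O(ka\log n)$ for all $t$ and $v'$. Thus, for $t>kM$,
$$\Delta_t(\theta_{v'})=a\sum_j\pm\zeta_{t-j}+O(k^2a^2\log^2n).$$
The sum runs over the lags that are active in exactly one of the two models. For $v'\ne v$ in $\mathcal V$, there are between $k$ and $2k$ such lags.

By Gershgorin's theorem, the centered Gram matrix of these lagged sequences has smallest eigenvalue at least $1.5n-4kn^{0.88}\ge n$ for large $n$. The remainder above is $o(a\sqrt k)$. Hence $\inf_c\sum_t(\Delta_t-c)^2\ge a^2kn/2$, simultaneously for all $v'\ne v$.

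Finally, $|\Delta_t|\le1$, and $h^2(\delta)=1-\cosh(\delta/2)^{-1/2}$. This function increases in $|\delta|$ and is at least a constant multiple of $\delta^2$ on $[-2,2]$. The claim follows.

*Proof of (iii).* Let $\mu_t(0;Y)\triangleq0$ and $\mu_t(1;Y)\triangleq(Y_1+\dots+Y_{t-1})/(t+99)$. Mix the models with $\theta=0$ and noise $\mathcal N(c,1)$ over $c\sim\mathcal N(0,1/100)$. Under the mixture, the conditional law of $Y_t$ is Gaussian with mean $\mu_t(1;Y)$ and variance $1+1/(t+99)$.

The Kullback–Leibler divergence of the true law from this mixture is at most $\sum_t(t+99)^{-2}/4\le1/396$. By Pinsker's inequality, the total variation distance is below $0.04$. So the region contains $\theta=0$ with probability at least $0.86$.

Under the true law, $\Delta_t\triangleq\Delta_t(0)=\sum_{s<t}\xi_s/(s+100)$ and $h^2(\delta)=1-e^{-\delta^2/8}$. For $100\le2^j\le n/2$, put
$$V_j\triangleq\sum_{2^j\le t<3\cdot2^{j-1}}h^2(\Delta_{t+2^{j-1}}-\Delta_t).$$
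The pairs of times are disjoint, so the triangle inequality for Hellinger distance gives $\sum_jV_j\le2\mathcal H(0)$.

The $V_j$ depend on disjoint sets of noise terms and are therefore independent. Each difference in $V_j$ is centered Gaussian with variance of order $2^{-j}$. Hence $\mathbb EV_j$ is bounded below, and $\mathbb EV_j^2$ is bounded above, by positive universal constants. By Chebyshev's inequality, $\mathcal H(0)\ge c_1\log n$ with probability tending to one. $\Box$

## 7 CONCLUSIONS

Permuting residuals guarantees coverage for any statistic, but the quasi-score can leave false GARCH parameters in the region however large the sample is. With a multiscale statistic, the same scheme gives regions that are (i) exact, (ii) distribution-free, and (iii) of size $O(d\log n)$ up to scale, (iv) uniformly over stationary and nonstationary models. For bi-log-concave noise, this order is the minimax order for known Gaussian innovations when the active lags are unknown.

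Two questions remain. We do not know whether the factor $\log n$ is necessary for fixed orders, such as GARCH(1,1). It is also open whether a statistic that is practical to compute can achieve the same guarantee.

### References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27.

Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 207.

Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. *Journal of Econometrics*, 31.

Carè, A., Weyer, E., Csáji, B. Cs. and Campi, M. C. (2024). Signed-Perturbed Sums estimation of ARX systems: Exact coverage and strong consistency. arXiv:2402.11528.

Čížek, P., Härdle, W. and Spokoiny, V. (2009). Adaptive pointwise estimation in time-inhomogeneous conditional heteroscedasticity models. arXiv:0903.4620.

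Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Csáji, B. Cs. (2016). Score permutation based finite sample inference for Generalized AutoRegressive Conditional Heteroskedasticity (GARCH) models. *AISTATS*. arXiv:1807.08390.

Csáji, B. Cs., Campi, M. C. and Weyer, E. (2015). Sign-Perturbed Sums: A new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models. *IEEE Transactions on Signal Processing*, 63.

Drost, F. C. and Klaassen, C. A. J. (1997). Efficient estimation in semiparametric GARCH models. *Journal of Econometrics*, 81.

Dümbgen, L., Kolesnyk, P. and Wilke, R. A. (2017). Bi-log-concave distribution functions. *Journal of Statistical Planning and Inference*, 184.

Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica*, 50.

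Francq, C. and Zakoïan, J.-M. (2012). Strict stationarity testing and estimation of explosive and stationary generalized autoregressive conditional heteroscedasticity models. *Econometrica*, 80.

Hall, P. and Yao, Q. (2003). Inference in ARCH and GARCH models with heavy-tailed errors. *Econometrica*, 71.

Hallin, M. and Werker, B. J. M. (2003). Semi-parametric efficiency, distribution-freeness and invariance. *Bernoulli*, 9.

Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd edition. Springer.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Annals of Statistics*, 11.

Kolumbán, S., Vajk, I. and Schoukens, J. (2015). Perturbed datasets methods for hypothesis testing and structure of corresponding confidence sets. *Automatica*, 51.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing: Towards a sharp analysis of linear system identification. *COLT*.

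Stamouli, C., Ziemann, I. and Pappas, G. J. (2024). Rate-optimal non-asymptotics for the quadratic prediction error method. arXiv:2404.07937.

Szentpéteri, Sz. and Csáji, B. Cs. (2024a). Finite-sample identification of linear regression models with Residual-Permuted Sums. arXiv:2406.05440.

Szentpéteri, Sz. and Csáji, B. Cs. (2024b). Finite sample analysis of distribution-free confidence ellipsoids for linear regression. arXiv:2409.08801.

Szentpéteri, Sz., Kovács, P. and Csáji, B. Cs. (2026). Non-asymptotic confidence regions for separable nonlinear models. arXiv:2610.39549.

Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

Waudby-Smith, I. and Ramdas, A. (2020). Confidence sequences for sampling without replacement. *NeurIPS*.

Ziemann, I. and Tu, S. (2022). Learning with little mixing. arXiv:2206.08269.
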